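# Provable Low-Degree Hardness of Minimax Estimation in Stochastically Transitive Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Human comparisons and crowdsourced answers are often modeled by a matrix of probabilities that is monotone in unknown orderings of its rows and columns. The best-known example is the strong stochastic transitivity model. An $n\times n$ matrix of this kind can be estimated with squared Frobenius error $\widetilde O(n)$ by exhaustive search, whereas the best known efficient algorithms guarantee $\widetilde O(n^{7/6})$. Whether a gap is unavoidable has been open since the work of Shah et al. (2017). In this work, we prove that it is, in the low-degree polynomial framework. We construct a prior with total variance of order $n^{1+1/200}$ under which estimators of degree $n^{\Omega(1)}$ explain a vanishing fraction of the variance. We also show that any estimator with error $o(n^{1+1/200})$ solves a testing problem on which such polynomials have vanishing advantage. Hence, under the low-degree hypothesis for that problem, no polynomial-time estimator attains the minimax rate.

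## 1 Introduction

Learning from human judgments is a basic task in ranking, crowdsourcing and preference modeling. The data consist of noisy answers, such as which of two items an annotator prefers, and the learner wants the probabilities that generated them.

Parametric models such as that of Bradley and Terry (1952) make this task tractable, but they prescribe how a difference in quality becomes a probability. A popular alternative assumes only that a better item is at least as likely to beat any given opponent. This is strong stochastic transitivity (SST). Its counterpart in crowdsourcing assumes that the probability of a correct answer increases with the skill of the worker and the easiness of the question.

This flexibility costs little statistically. Shah et al. (2017) proved that the minimax squared Frobenius error over SST matrices lies between constant multiples of $n$ and $n\log^2 n$, essentially the parametric rate. Their estimator searches over all orderings, and they asked whether an efficient one can match it. Efficient guarantees have since improved from $n^{3/2}$ to $n^{5/4}$ and then to $n^{7/6}$, up to lower-order factors. In several neighboring problems the suspected gap turned out not to exist. For the original problem, to our knowledge, no computational lower bound polynomially above the minimax rate was known.

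In this work, we give such a bound. Specifically, we first construct a random monotone matrix containing many faint corners, whose locations follow a hidden sparse pattern. A sign symmetry removes the information about this pattern from the odd moments, and a small monotone perturbation cancels the leading information in the second moments. We then prove that low-degree polynomials do essentially no better than the prior mean, whose error is of order $n^{1+1/200}$. Lastly, we reduce a low-degree-hard testing problem to estimation by arbitrary algorithms.

The low-degree bounds and the reduction are unconditional. The consequence for all polynomial-time algorithms rests on the low-degree hypothesis (Assumption 1). We do not claim that the exponent $1/200$ is sharp.

### 1.1 Related Works

**Permutation-based models.** Estimation under SST was studied by Chatterjee (2015), Shah et al. (2017) and Chatterjee and Mukherjee (2019). Flammarion et al. (2019) raised a similar computational question for seriation. Mao et al. (2020) obtained the rate $\widetilde O(n^{5/4})$, Liu and Moitra (2020) obtained $n^{7/6+o(1)}$, and Pilliat et al. (2024) obtained $\widetilde O(n^{7/6})$. There is essentially no gap when one ordering is known (Liu and Moitra, 2020; Pilliat et al., 2023), when only a level set is sought (Graf et al., 2024), or for tensors of order at least three (Pananjady and Samworth, 2022). The closest hardness result is that of Shah et al. (2019), who embed a planted clique as a corner of an SST matrix. It limits adaptation to simple matrices but does not exceed the worst-case minimax rate.

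**Low-degree lower bounds.** The framework is described by Hopkins (2018) and Kunisky et al. (2019). We use the cumulant bound of Schramm and Wein (2022), which Luo and Gao (2024) applied to graphon estimation. Conditioning on latent variables inside this bound is a technique of Even et al. (2025). Tests between two planted distributions were studied by Rush et al. (2023). Hiding a signal by matching moments is familiar from Diakonikolas et al. (2017), and Bresler and Jiang (2023) correct the mean of a planted subgraph for a similar purpose. Our new ingredient is a construction that achieves this concealment within the monotone class while hiding polynomially more than $n$ in squared norm.

**Notation.** We write $[k]=\{1,\dots,k\}$ and denote the Frobenius norm by $\|\cdot\|_F$. The notation $\widetilde O$ hides logarithmic factors. All statements are for $n$ larger than a universal constant.

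## 2 Preliminaries

In this section, we review the statistical models and the computational framework.

### 2.1 Permutation-based models

The class $\mathcal C_{\rm SST}$ consists of the matrices $P\in[0,1]^{n\times n}$ with $P_{ij}+P_{ji}=1$ whose rows can be ordered so that each dominates the next entrywise. The class $\mathcal C_{\rm BISO}$ consists of the matrices in $[0,1]^{n\times n}$ that become nondecreasing along rows and columns after permuting the rows and, separately, the columns.

The data $Y$ contain $q\ge1$ independent observations of each entry. Under SST, only one entry of each pair $(i,j),(j,i)$ is observed. The observations are either all $\mathrm{Bernoulli}(P_{ij})$ or all $\mathcal N(P_{ij},1)$. Our results hold for both classes and both noise models. The classical setting is $q=1$, and larger $q$ accommodates algorithms that split their samples. The risk of an estimator is $\mathbb E\|\widehat P-P\|_F^2$.

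### 2.2 Low-degree estimation and testing

An estimator has degree at most $D$ if each of its entries is a polynomial of degree at most $D$ in $Y$. The coefficients are unrestricted and may depend on the prior. A polynomial $f$ *weakly separates* distributions $\mathbb P_0$ and $\mathbb P_1$ if it is nonconstant and
$$(\mathbb E_1f-\mathbb E_0f)^2=\Omega\big(\max\{\operatorname{Var}_0f,\operatorname{Var}_1f\}\big).$$
The usual evidence for hardness is that polynomials of superlogarithmic degree fail to improve on the prior mean, or fail to weakly separate. Throughout, we take
$$D=\lfloor n^{1/20000}\rfloor,\qquad 1\le q\le D.$$

## 3 Hidden Corner Models

A natural way to hide structure in a monotone matrix is to raise a $k\times k$ corner of a constant matrix by a constant. This cannot give the bound we want. Row and column sums find the corner once $k\gg\sqrt{n\log n}$, and ignoring a smaller corner costs only $\widetilde O(n)$. We therefore use many faint corners that share their rows and columns.

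Let $K=\lfloor(n/2)^{1/16}\rfloor$, and set
$$m=K^{15},\quad N=K^{16},\quad \phi=K^{-1/2},\quad \epsilon=K^{-6.71},\quad h=\frac1{40K},\quad \gamma=h\sqrt{\frac{\epsilon^3}{1-2\epsilon}}.$$
Divide the rows and the columns of an $N\times N$ matrix into $K$ fixed blocks of size $m$. A pair of blocks $(a,b)\in[K]^2$ is called a *cell*. Draw the following variables independently.

- Each cell receives a bit $\theta_{ab}\sim\mathrm{Bernoulli}(\phi)$.
- Each row $i$ receives a type $s_i$, and each column $j$ a type $t_j$. A type takes each of the *extreme* values $\pm(3K+1)$ with probability $\epsilon$, and each value in $\{\pm1,\dots,\pm3K\}$ with probability $(1-2\epsilon)/(6K)$.

For $b\in[K]$, define
$$\chi(s,t)=\operatorname{sign}(s)\,\mathbf 1\{s=t,\ |s|=3K+1\},\qquad f_b(s)=3s+3K\operatorname{sign}(s)\,\mathbf 1\{|s|\ge3b\}.$$
Let $w_b$ be the odd function that equals $1,-2,1$ at $3b-2,\,3b-1,\,3b$ and vanishes at the other positive types. For an entry $e=(i,j)$ in cell $(a,b)$, put
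$$M_e=B_e+H_e+R_e+C_e, \tag{1}$$
where
$$\begin{aligned}
B_e&=\tfrac12+4h(a+b), & R_e&=\gamma\Big(f_b(s_i)-\theta_{ab}\sum_{k=1}^K\theta_{ak}w_k(s_i)\Big),\\
H_e&=h\,\theta_{ab}\,\chi(s_i,t_j), & C_e&=\gamma\Big(f_a(t_j)-\theta_{ab}\sum_{k=1}^K\theta_{kb}w_k(t_j)\Big).
\end{aligned}$$
Here $B$ is a known staircase. The matrix $H$ places a positive and a negative corner in every cell with $\theta_{ab}=1$. The terms $R$ and $C$ have negligible variance and serve to conceal $\theta$. The model has three properties, proved in Appendix C.

**Property 1.** The entries of $M$ lie in $[1/2,3/4]$. The matrix is nondecreasing along rows and columns when both are sorted first by block and then by type.

This lets us extend $M$ to a random $n\times n$ matrix $P$. For $\mathcal C_{\rm BISO}$, set all remaining entries to $1/2$. For $\mathcal C_{\rm SST}$, take $N$ row items, $N$ column items and $n-2N$ extra items. Row item $i$ beats column item $j$ with probability $M_{ij}$. Both kinds beat an extra item with probability $3/4$, and items of the same kind are evenly matched. In either case, we call the law of $P$ the *hidden corner prior*.

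**Property 2.** For every $\theta$, negating all types preserves their law and negates $H$, $R$ and $C$.

**Remark 1.** Consequently $\mathbb E[M\mid\theta]=B$, and all odd conditional cumulants of $M-B$ vanish. With positive corners alone, the sum over a cell would reveal its bit.

**Property 3.** Let $e\ne e'$ be entries of the same row, in cells $(a,b)$ and $(a,b')$, where possibly $b=b'$. Then
$$\mathbb E[H_eH_{e'}+R_eR_{e'}\mid\theta]=\gamma^2\,\mathbb E[f_bf_{b'}]+\frac{2\epsilon^3h^2}{K}\,\theta_{ab}\theta_{ab'}\sum_{k=1}^K\theta_{ak}. \tag{2}$$
The analogous identity holds for columns, with $C$ in place of $R$.

**Remark 2.** The corners alone contribute $2\epsilon^3h^2\theta_{ab}\theta_{ab'}$, a rank-one signal of the kind that spectral methods exploit. In (2), this signal is multiplied by $K^{-1}\sum_k\theta_{ak}$, which is typically of order $K^{-1/2}$.

## 4 Results for Low-Degree Polynomials

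We now state two lower bounds under the hidden corner prior. Expectations are over both the prior and the data.

### 4.1 Lower Bound for Estimation

**Theorem 1.** *The total variance $V_n=\mathbb E\|P-\mathbb EP\|_F^2$ of the hidden corner prior is $\Theta(n^{1+1/200})$. Every estimator of degree at most $D$ satisfies*
$$\mathbb E\|\widehat P-P\|_F^2\ \ge\ V_n-n^{3/4}.$$

The comparison with $V_n$ is the substance of the theorem. A bare worst-case bound would be weak evidence, because polynomials approximate step functions poorly even in easy problems. Theorem 1 says that they explain a vanishing fraction of the variance. Under the same prior, exhaustive least squares has risk $\widetilde O(n)=o(V_n)$ and so explains almost all of it.

**Proof sketch.** We bound correlations by joint cumulants and condition on $\theta$. The main conditional cumulants correspond to connected bipartite graphs of entries. A graph contributes only if it shares a bit of $\theta$ with the target or with another contributing graph, which fixes one of its cells. Up to powers of $D$, the graphs with $p$ edges then have total squared weight
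$$(m\epsilon^2)^{p+1}h^{2p}\le K^{1.58-0.42p}.$$
This is polynomially small for $p\ge4$. Property 2 removes $p=1$ and $p=3$, and Property 3 handles $p=2$. The perturbation is small enough that its own higher cumulants are harmless.

### 4.2 Lower Bound for Testing

For a cell $(a,b)$, let $\mathbb P^{ab}_0$ and $\mathbb P^{ab}_1$ be the laws of $Y$ given $\theta_{ab}=0$ and $\theta_{ab}=1$.

**Theorem 2.** *For every cell $(a,b)$ and every polynomial $f$ of degree at most $D$,*
$$(\mathbb E^{ab}_1f-\mathbb E^{ab}_0f)^2\le n^{-1/2000}\max\{\operatorname{Var}^{ab}_0f,\ \operatorname{Var}^{ab}_1f\}.$$
*In particular, such polynomials do not weakly separate the two laws.*

## 5 Comparison with General Estimators

Efficient estimators for these models sort, threshold and project, so they are not themselves polynomials. The following reduction applies to them as well.

**Theorem 3.** *Let $\widehat P$ be any estimator whose risk under the hidden corner prior is $o(n^{1+1/200})$. There is a test, computable in polynomial time from $\widehat P$ and $(a,b)$, whose sum of errors under $\mathbb P^{ab}_0$ and $\mathbb P^{ab}_1$, averaged over the cells, tends to zero.*

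In view of Theorem 2, the low-degree heuristic predicts the following.

**Assumption 1** (low-degree hypothesis for this problem). *No randomized polynomial-time algorithm, given $Y$ and a uniformly random cell $(a,b)$, distinguishes $\mathbb P^{ab}_0$ from $\mathbb P^{ab}_1$ with vanishing sum of errors.*

We state the hypothesis for this problem only, since some general formulations of the heuristic have counterexamples (Buhai et al., 2025). Worst-case risk is at least the risk under any prior, so Theorem 3 gives the next result.

**Corollary 1.** *Under Assumption 1, no polynomial-time estimator has worst-case risk $o(n^{1+1/200})$ over the corresponding class $\mathcal C_{\rm SST}$ or $\mathcal C_{\rm BISO}$. In particular, none is minimax optimal up to a factor $n^{o(1)}$.*

This is consistent with the known positive results. If the column ordering is given, the extreme columns are exposed at the ends of their blocks. A single level of the staircase contains at most $K$ of the $K^2$ cells, so it carries variance $O(V_n/K)=o(n)$. Our construction needs both two unknown orderings and polynomially many levels.

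## 6 Conclusion

We have shown that SST and bi-isotonic matrix estimation have a polynomial statistical-computational gap in the low-degree framework. Under the corresponding hypothesis, the best exponent for efficient estimators lies between $1+1/200$ and $7/6$. It remains open to determine this exponent, and to derive the gap from the planted clique conjecture.

## References

- Bradley, R. and Terry, M. (1952). Rank analysis of incomplete block designs: I. *Biometrika*.
- Bresler, G. and Jiang, T. (2023). Detection-recovery and detection-refutation gaps via reductions from planted clique. *COLT*.
- Brillinger, D. (1969). The calculation of cumulants via conditioning. *Ann. Inst. Statist. Math.*
- Buhai, R.-D., Hsieh, J.-T., Jain, A. and Kothari, P. (2025). The quasi-polynomial low-degree conjecture is false. *FOCS*.
- Chatterjee, Sourav (2015). Matrix estimation by universal singular value thresholding. *Ann. Statist.*
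- Chatterjee, Sabyasachi and Mukherjee, S. (2019). Estimation in tournaments and graphs under monotonicity constraints. *IEEE Trans. Inf. Theory*.
- Diakonikolas, I., Kane, D. and Stewart, A. (2017). Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures. *FOCS*.
- Even, B., Giraud, C. and Verzelen, N. (2025). Computational lower bounds in latent models: clustering, sparse-clustering, biclustering. Preprint.
- Flammarion, N., Mao, C. and Rigollet, P. (2019). Optimal rates of statistical seriation. *Bernoulli*.
- Graf, M., Carpentier, A. and Verzelen, N. (2024). Optimal level set estimation for non-parametric tournament and crowdsourcing problems. Preprint.
- Hopkins, S. (2018). *Statistical Inference and the Sum of Squares Method*. PhD thesis, Cornell.
- Kunisky, D., Wein, A. and Bandeira, A. (2019). Notes on computational hardness of hypothesis testing. Preprint.
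- Liu, A. and Moitra, A. (2020). Better algorithms for estimating non-parametric models in crowd-sourcing and rank aggregation. *COLT*.
- Luo, Y. and Gao, C. (2024). Computational lower bounds for graphon estimation via low-degree polynomials. *Ann. Statist.*
- Mao, C., Pananjady, A. and Wainwright, M. (2020). Towards optimal estimation of bivariate isotonic matrices with unknown permutations. *Ann. Statist.*
- Pananjady, A. and Samworth, R. (2022). Isotonic regression with unknown permutations: statistics, computation and adaptation. *Ann. Statist.*
- Pilliat, E., Carpentier, A. and Verzelen, N. (2023). Optimal permutation estimation in crowdsourcing problems. *Ann. Statist.*
- Pilliat, E., Carpentier, A. and Verzelen, N. (2024). Optimal rates for ranking a permuted isotonic matrix in polynomial time. *SODA*.
- Rush, C., Skerman, F., Wein, A. and Yang, D. (2023). Is it easier to count communities than find them? *ITCS*.
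- Schramm, T. and Wein, A. (2022). Computational barriers to estimation from low-degree polynomials. *Ann. Statist.*
- Shah, N., Balakrishnan, S., Guntuboyina, A. and Wainwright, M. (2017). Stochastically transitive models for pairwise comparisons: statistical and computational issues. *IEEE Trans. Inf. Theory*.
- Shah, N., Balakrishnan, S. and Wainwright, M. (2019). Feeling the Bern: adaptive estimators for Bernoulli probabilities of pairwise comparisons. *IEEE Trans. Inf. Theory*.

## Appendix A. Additional Notation

We may assume $D\ge2$. Put
$$L=5D,\quad A=m\epsilon^2=K^{1.58},\quad \beta=17K\gamma,\quad \lambda=N\beta^2,\quad \rho=L^8K^{-1/40}.$$
Our parameter choices give
$$K\phi^2=1,\qquad Ah^2\le K^{-0.42},\qquad \beta^2\le\epsilon^3,\qquad \lambda\le K^{-4.13},\qquad \beta=o(h\epsilon\sqrt\phi). \tag{3}$$

We view a tuple $\mathbf e$ of entries of $M$ as a bipartite multigraph on rows and columns. It has $v(\mathbf e)$ vertices and occupies a set of cells $F(\mathbf e)$.

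For a set $F$ of cells, let $\theta^F=\prod_{(a,b)\in F}\theta_{ab}$. An *array* is a finite family $T=(T_{\mathbf e})$ of multilinear polynomials $T_{\mathbf e}=\sum_FT_{\mathbf e,F}\theta^F$. Its degree is the largest degree of its members. Write $\|T_{\mathbf e}\|_1=\sum_{F\neq\emptyset}|T_{\mathbf e,F}|$, omitting the constant term, and define
$$\mathcal W_0(T)=\sum_{\mathbf e}\|T_{\mathbf e}\|_1\sum_{F\ne\emptyset}|T_{\mathbf e,F}|\,\phi^{2|F|},$$
$$\mathcal W(T)=\max_{|G|\le2D+1}\ \sum_{\mathbf e}\|T_{\mathbf e}\|_1\sum_{F:\,F\cap G\ne\emptyset}|T_{\mathbf e,F}|\,\phi^{2|F\setminus G|},$$
where $G$ ranges over sets of cells.

## Appendix B. Supporting Lemmas

The joint cumulant of bounded random variables is
$$\kappa(X_1,\dots,X_p)=\sum_{\pi}(-1)^{|\pi|-1}(|\pi|-1)!\prod_{J\in\pi}\mathbb E\prod_{l\in J}X_l,$$
where $\pi$ ranges over the partitions of $[p]$. We use the following standard facts.

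**Lemma 1.**

*(a) Cumulants are multilinear. They vanish if the arguments split into two nonempty independent groups. In particular, they vanish if $p\ge2$ and one argument is constant.*

*(b) $\mathbb E\prod_lX_l=\sum_\pi\prod_{J\in\pi}\kappa(X_J)$, where $X_J=(X_l)_{l\in J}$.*

*(c) $|\kappa(X_1,\dots,X_p)|\le p^p\max_\pi\prod_{J\in\pi}|\mathbb E\prod_{l\in J}X_l|$.*

*(d) (Brillinger, 1969) $\kappa(X_1,\dots,X_p)=\sum_\pi\kappa\big(\kappa(X_J\mid\theta):J\in\pi\big)$.*

Part (c) follows from the definition, since $[p]$ has at most $p^p$ ordered partitions. The next lemma is a form of the bound of Schramm and Wein (2022), and we include its proof.

**Lemma 2.** *Let $x$ be a function of the bits and types. Every polynomial $f$ of degree at most $D$ satisfies*
$$\operatorname{Cov}(f(Y),x)^2\le\operatorname{Var}f(Y)\sum_{d=1}^D(6q)^d\sum_{e_1,\dots,e_d}\kappa(x,M_{e_1},\dots,M_{e_d})^2.$$

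*Proof.* Assume $\mathbb Ef(Y)=0$, and in the Bernoulli case take $f$ multilinear. Under SST, an affine change of variables lets us orient each comparison between a row item and a column item so that its mean is an entry of $M$. Let $X=\mathbb E[Y\mid P]$. Each $M_e$ occurs $q$ times in $X$, and the other coordinates are constant. Let $g(X)$ be the expectation of $f$ when the mean vector is $X$. This is a polynomial of degree at most $D$.

Given the bits and types, we have the orthogonal expansion
$$f(Y)=\sum_\alpha\frac{\partial^\alpha g(X)}{\alpha!}\Psi_\alpha(Y-X).$$
In the Bernoulli case, $\alpha$ has entries in $\{0,1\}$ and $\Psi_\alpha(z)=z^\alpha$. In the Gaussian case, $\Psi_\alpha$ is a product of monic Hermite polynomials. All means lie in $[1/4,3/4]$, so in both cases $\Psi_\alpha(Y-X)$ has conditional second moment at least $6^{-|\alpha|}\alpha!$. By Jensen's inequality,
$$\mathbb Ef(Y)^2\ge\sum_\alpha\frac{(\mathbb E\,\partial^\alpha g(X))^2}{6^{|\alpha|}\alpha!}.$$

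Let $\kappa_\alpha$ be the joint cumulant of $x$ and $\alpha_r$ copies of each $X_r$. Apply Lemma 1(b) to $x$ times each monomial of $g$, and group the partitions by the block containing $x$. This gives
$$\mathbb E[xf(Y)]=\mathbb E[xg(X)]=\sum_{|\alpha|\le D}\frac{\kappa_\alpha\,\mathbb E\,\partial^\alpha g(X)}{\alpha!}.$$
The term $\alpha=0$ is zero. By Cauchy–Schwarz, the square of this sum is at most $\mathbb Ef(Y)^2\sum_{1\le|\alpha|\le D}6^{|\alpha|}\kappa_\alpha^2/\alpha!$. Constant coordinates contribute nothing. Bounding the sum over multi-indices by the sum over ordered tuples proves the claim. ∎

**Lemma 3.** *Let $T^0,\dots,T^r$ be arrays whose degrees sum to at most $2D+1$, and suppose $T^0$ has no constant terms. Then*
$$\sum_{\mathbf e_0,\dots,\mathbf e_r}\kappa(T^0_{\mathbf e_0},\dots,T^r_{\mathbf e_r})^2\le r!\,(r+1)^{2(r+1)}\,\mathcal W_0(T^0)\prod_{l=1}^r\mathcal W(T^l).$$

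*Proof.* By Lemma 1(a), we may discard all constant terms. Multilinearity and Cauchy–Schwarz give
$$\kappa(T^0_{\mathbf e_0},\dots,T^r_{\mathbf e_r})^2\le\sum_{F_0,\dots,F_r\ne\emptyset}\kappa(\theta^{F_0},\dots,\theta^{F_r})^2\prod_{l=0}^r\|T^l_{\mathbf e_l}\|_1\,|T^l_{\mathbf e_l,F_l}|.$$
By Lemma 1(c), the cumulant on the right is at most $(r+1)^{r+1}\phi^{|F_0\cup\dots\cup F_r|}$ in absolute value.

By Lemma 1(a), it vanishes unless the intersection graph of the sets $F_l$ is connected. In that case, some ordering of $1,\dots,r$ makes each $F_l$ meet the union $G_l$ of $F_0$ and the preceding sets. Moreover, $|G_l|\le2D+1$ and
$$\phi^{2|F_0\cup\dots\cup F_r|}=\phi^{2|F_0|}\prod_{l\ge1}\phi^{2|F_l\setminus G_l|}.$$
For each of the $r!$ orderings, sum over the pairs $(\mathbf e_l,F_l)$ from last to first. Each sum is at most $\mathcal W(T^l)$, and the final sum over $(\mathbf e_0,F_0)$ is $\mathcal W_0(T^0)$. ∎

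**Lemma 4.** *Let $|G|\le2D+1$ and $\omega_G(\mathbf e)=(2\epsilon)^{2v(\mathbf e)}\phi^{2|F(\mathbf e)\setminus G|}$.*

*(a) For $1\le\ell\le D$, the sum of $\omega_G$ over connected $\ell$-tuples with $F(\mathbf e)\cap G\ne\emptyset$ is at most $L^{2\ell+1}(4LA)^{\ell+1}$.*

*(b) For $1\le\ell\le D$, the sum of $\omega_G$ over all connected $\ell$-tuples is at most $KL^{2\ell}(4LA)^{\ell+1}$.*

*(c) For $0\le\ell\le D$ and a fixed entry $e_0$, the sum of $\omega_\emptyset$ over connected tuples $(e_0,e_1,\dots,e_\ell)$ is at most $16\epsilon^4\phi^2L^{2\ell}(4LA)^\ell$.*

*Proof.* The *shape* of a tuple records which entries share a row and which share a column. A set of size $k$ has at most $k^{k-1}$ partitions, so in each case there are at most $L^{2\ell}$ shapes.

Fix a shape and a starting edge. Extend that edge to a spanning tree, and label the vertices in an order in which the tree grows. Charge $4\epsilon^2$ for each vertex. Charge $\phi^2$ for each tree edge whose cell is neither in $G$ nor the cell of an earlier tree edge. The product of the charges is at least $\omega_G(\mathbf e)$.

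When a vertex is attached to a labeled neighbor, its block determines the cell of the new edge. At most $|G|+D$ blocks avoid the charge $\phi^2$. The total charge over all labels of this vertex is therefore at most
$$4\epsilon^2m\,(|G|+D+K\phi^2)\le4LA.$$
There are at most $\ell-1$ such vertices in (a) and (b), and at most $\ell$ in (c). Also, $4LA\ge1$.

It remains to count the starting edge. In (a), choose it among the edges whose cell is in $G$. There are at most $L$ choices of its position, and its labels have total charge at most $|G|m^2(2\epsilon)^4\le(4LA)^2$. In (b), start from the first edge, with total charge at most $(|G|+K^2\phi^2)m^2(2\epsilon)^4\le K(4LA)^2$. In (c), start from $e_0$, whose charge is $16\epsilon^4\phi^2$. ∎

## Appendix C. Proofs for the hidden corner model

**Property 1.** The function $\chi$ is nondecreasing in each argument. Between consecutive types, $f_b$ increases by at least $3$, while $\sum_k\theta_{ak}w_k$ changes by at most $3$. Hence $R_e$ is nondecreasing in $s_i$, and likewise $C_e$ in $t_j$. This proves monotonicity within blocks.

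Since $|f_b|\le15K$ and $|w_k|\le2$, we have $|R_e|,|C_e|\le\beta$. Thus $|M_e-B_e|\le h+2\beta\le2h$. Adjacent blocks differ by $4h$ in $B$, which proves monotonicity across blocks. Finally, $1/2\le M_e\le1/2+8hK+2h\le3/4$.

The $\mathcal C_{\rm BISO}$ extension is monotone when the added rows and columns come first. For the SST extension, list the row items in decreasing order of block and type, then the column items in increasing order, and then the extra items. Each row of $P$ dominates the next. Within a group this follows from monotonicity of $M$, and between groups from $1/2\le M_e\le3/4$.

**Property 2.** The type distribution is symmetric, $f_b$ and $w_b$ are odd, and $\chi(-s,-t)=-\chi(s,t)$.

**Property 3.** The vector $(1,-2,1)$ annihilates affine functions. On $\{3k-2,3k-1,3k\}$, the function $f_b$ is affine if $b\ne k$, and is affine plus $(0,0,3K)$ if $b=k$. Therefore
$$\mathbb E[w_kf_b]=(1-2\epsilon)\mathbf 1\{k=b\},\qquad \mathbb E[w_kw_{k'}]=\frac{2(1-2\epsilon)}K\mathbf 1\{k=k'\}.$$
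Using $\gamma^2(1-2\epsilon)=\epsilon^3h^2$, we obtain
$$\mathbb E[R_eR_{e'}\mid\theta]=\gamma^2\mathbb E[f_bf_{b'}]-2\epsilon^3h^2\theta_{ab}\theta_{ab'}+\frac{2\epsilon^3h^2}K\theta_{ab}\theta_{ab'}\sum_k\theta_{ak}.$$
For $j\ne j'$, the product $\chi(s_i,t_j)\chi(s_i,t_{j'})$ equals one when the three types share an extreme value, and is zero otherwise. Hence $\mathbb E[H_eH_{e'}\mid\theta]=2\epsilon^3h^2\theta_{ab}\theta_{ab'}$. Adding the two identities gives (2). The column case is symmetric. ∎

## Appendix D. Proofs for low-degree polynomials

### D.1 Conditional cumulants

Write $Z=M-B=H+R+C$.

**Lemma 5.** *Let $1\le p\le D$.*

*(a) The array $\kappa(Z_{e_1},\dots,Z_{e_p}\mid\theta)$ is a sum of at most $3^p$ arrays, each of degree at most $2p$ and with $\mathcal W\le\rho^p$.*

*(b) For fixed $e_0$, the array $\kappa(H_{e_0},Z_{e_1},\dots,Z_{e_p}\mid\theta)$ is a sum of at most $3^p$ arrays without constant terms, each of degree at most $2p+1$ and with $\mathcal W_0\le16h^2\epsilon^4\phi^2\rho^p$.*

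*Proof.* (a) For odd $p$ the array is zero by Property 2, so let $p$ be even. By multilinearity, it is a sum of arrays $T^\tau$ indexed by words $\tau\in\{H,R,C\}^p$. Suppose $\tau$ has $\ell$ letters $H$, and let $\mathbf e_H$ be the corresponding subtuple of $\mathbf e$.

Each factor is a sum of terms, each a monomial of degree at most two in $\theta$ times a function of the types. For $R$ and $C$, the supremum norms of these functions sum to at most $\gamma(15K+2K)=\beta$. For $H$ there is one function, which is bounded by $h$ and vanishes unless both endpoints are extreme. In any product of moments, every vertex of $\mathbf e_H$ therefore contributes a factor $2\epsilon$ at least once. Lemma 1(c) gives
$$\|T^\tau_{\mathbf e}\|_1\le L^p\,h^\ell\beta^{p-\ell}(2\epsilon)^{v(\mathbf e_H)}. \tag{4}$$
Every monomial of $T^\tau_{\mathbf e}$ contains $F(\mathbf e_H)$. If $\ell=p$, the only monomial is $\theta^{F(\mathbf e)}$.

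Given $\theta$, the factor $R_{(i,j)}$ depends only on row $i$, and $C_{(i,j)}$ only on column $j$. Call this the *active vertex* of the factor. By Lemma 1(a), a nonzero member of $T^\tau$ must have the following form.

- If $\ell\ge1$, then $\mathbf e_H$ is connected and contains every active vertex. Given $\mathbf e_H$, each other entry has at most $LN$ choices.
- If $\ell=0$, all factors have the same active vertex. There are at most $N^{p+1}$ such tuples.

*Case 1: $\ell=p\ge4$.* We have
$$\mathcal W(T^\tau)\overset{\rm(i)}\le L^{2p}h^{2p}L^{2p+1}(4LA)^{p+1}\overset{\rm(ii)}\le L^{8p}K^{1.58-0.42p}\overset{\rm(iii)}\le\rho^p.$$
Here (i) uses (4) and Lemma 4(a), and (ii) uses (3) and $4\le L$. Step (iii) holds because $1.58\le0.395p$.

*Case 2: $1\le\ell<p$.* By (4) and Lemma 4(b),
$$\mathcal W(T^\tau)\le L^{2p}h^{2\ell}(L\lambda)^{p-\ell}KL^{2\ell}(4LA)^{\ell+1}\le L^{8p}K^{2.58-0.42\ell-4.13(p-\ell)}\le\rho^p.$$
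The last step holds because $p-\ell\ge1$ makes the exponent of $K$ at most $-0.42p$.

*Case 3: $\ell=0$ and $p\ge4$.* By (4),
$$\mathcal W(T^\tau)\le L^{2p}N\lambda^p\le L^{2p}K^{16-4.13p}\le\rho^p.$$

*Case 4: the remaining words for $p=2$.* The words $RC$ and $CR$ give zero. The sum $T^{HH}+T^{RR}+T^{CC}$ vanishes on pairs that share neither a row nor a column. We split it into four arrays.

The first is $\mathbb E[H_e^2\mid\theta]=2h^2\epsilon^2\theta_{ab}$ on the pairs $e_1=e_2=e$. It has $\mathcal W\le Lm^2(2h^2\epsilon^2)^2\le4LK^{-0.84}$.

The second is $\mathbb E[R_e^2+C_e^2\mid\theta]$ on the same pairs. It has $\mathcal W\le N^2(2\beta^2)^2=4\lambda^2$.

The third is supported on distinct entries of the same row and is given by (2). Its constant term does not enter $\mathcal W$. With $F=\{(a,b),(a,b'),(a,k)\}$,
$$\mathcal W\le m^3\cdot2\epsilon^3h^2\cdot\frac{2\epsilon^3h^2}K\,\max_G\sum_{a,b,b',k}\mathbf 1\{F\cap G\ne\emptyset\}\,\phi^{2|F\setminus G|}.$$
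At most $|G|\le L$ values of $a$ contribute. Each of the successive sums over $b,b',k$ contributes a factor of at most $|G|+2+K\phi^2\le L$. Thus
$$\mathcal W\le4L^4A^3h^4/K\le4L^4K^{-0.26}.$$

The fourth is the column analogue and has the same bound. All four bounds are at most $\rho^2$. Together with the four words from Case 2, we have eight arrays for $p=2$, which proves (a).

(b) Expand the $p$ factors $Z$ into words as before. Every monomial contains the cell of $e_0$, so there are no constant terms. A nonzero member requires $(e_0,\mathbf e_H)$ to be connected and to contain all active vertices. The argument for (4), now with $p+1\le L$ factors, and Lemma 4(c) give
$$\mathcal W_0\le L^{2p+2}h^{2\ell+2}(L\lambda)^{p-\ell}\cdot16\epsilon^4\phi^2L^{2\ell}(4LA)^\ell\le16h^2\epsilon^4\phi^2L^{8p}K^{-0.42p}.$$
This implies the claim. ∎

### D.2 Correlation bounds

Set $\eta=54qL^{15}K^{-1/40}$. Since $q\le D$, we have $\eta=O(n^{16/20000-1/640})=o(n^{-1/2000})$.

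**Proposition 1.** *For every polynomial $f$ of degree at most $D$, every entry $e_0$ and every cell $(a,b)$,*
$$\operatorname{Cov}(f,H_{e_0})^2\le\epsilon^4\operatorname{Var}f,\qquad \operatorname{Cov}(f,\theta_{ab})^2\le2\eta\phi^2\operatorname{Var}f.$$

*Proof.* Let $(x,\xi)$ be either $(H_{e_0},\,16h^2\epsilon^4\phi^2)$ or $(\theta_{ab},\,\phi^2)$. Fix $1\le d\le D$. In $\kappa(x,M_{e_1},\dots,M_{e_d})$ we may replace $M$ by $Z$. Apply Lemma 1(d), which gives a sum over at most $L^d$ partitions of the $d+1$ arguments.

Consider the block containing $x$.

- If $x=H_{e_0}$, a singleton block gives zero by Property 2. We expand a larger block by Lemma 5(b).
- If $x=\theta_{ab}$, a larger block gives zero because $x$ is constant given $\theta$. The singleton gives the array $\theta_{ab}$, for which $\mathcal W_0=\phi^2$.

Expand all other blocks by Lemma 5(a). We obtain at most $(3L)^d$ terms of the form in Lemma 3, each with $r\le d$ and total degree at most $2d+1$. By that lemma, each term has squared Euclidean norm over $(e_1,\dots,e_d)$ at most
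$$r!\,(r+1)^{2(r+1)}\xi\rho^d\le L^{5d}\xi\rho^d.$$
The triangle inequality now gives
$$(6q)^d\sum_{e_1,\dots,e_d}\kappa(x,M_{e_1},\dots,M_{e_d})^2\le(6q)^d(3L)^{2d}L^{5d}\xi\rho^d=\xi\eta^d.$$
By Lemma 2, $\operatorname{Cov}(f,x)^2\le2\eta\xi\operatorname{Var}f$. Both claims follow. ∎

### D.3 Proof of Theorem 1

We have $\operatorname{Var}H_e=2\phi h^2\epsilon^2$ and $|R_e+C_e|\le2\beta=o(h\epsilon\sqrt\phi)$. Hence
$$\sum_e\operatorname{Var}M_e=(2+o(1))N^2\phi h^2\epsilon^2=\Theta(K^{16.08})=\Theta(n^{1+1/200}). \tag{5}$$
The total variance $V_n$ equals this sum for $\mathcal C_{\rm BISO}$ and twice this sum for $\mathcal C_{\rm SST}$.

Let $f$ have degree at most $D$. Proposition 1 and (3) give
$$|\operatorname{Cov}(f,M_e)|\le(\epsilon^2+2\beta)\sqrt{\operatorname{Var}f}\le3\epsilon^{3/2}\sqrt{\operatorname{Var}f}.$$
Therefore
$$\mathbb E(f-M_e)^2\ge\operatorname{Var}M_e-6\epsilon^{3/2}\sqrt{\operatorname{Var}f}+\operatorname{Var}f\ge\operatorname{Var}M_e-9\epsilon^3.$$
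The same bound holds for the target $1-M_e$. At most $2N^2$ entries of $P$ are random, and $18N^2\epsilon^3=18K^{11.87}\le n^{3/4}$. Summing over these entries proves the theorem. ∎

### D.4 Proof of Theorem 2

Let $\Delta=\mathbb E_1^{ab}f-\mathbb E_0^{ab}f$, and let $\sigma^2$ be the larger conditional variance. Then $\operatorname{Cov}(f,\theta_{ab})=\phi(1-\phi)\Delta$ and $\operatorname{Var}f\le\sigma^2+\Delta^2$. Proposition 1 yields
$$(1-\phi)^2\Delta^2\le2\eta(\sigma^2+\Delta^2).$$
Since $\phi,\eta\to0$, we conclude that $\Delta^2\le4\eta\sigma^2\le n^{-1/2000}\sigma^2$. ∎

## Appendix E. Proof of Theorem 3

Let $\widehat M$ be the submatrix of $\widehat P$ corresponding to $M$. Write $\|\cdot\|_{ab}$ for the Frobenius norm on cell $(a,b)$, and put $z=h\epsilon m$. The test declares $\theta_{ab}=1$ exactly when
$$\|\widehat M-B\|_{ab}\ge z/2.$$

By (3), $\|R+C\|_{ab}\le2\beta m\le z/8$. If $\theta_{ab}=0$, this gives $\|M-B\|_{ab}\le z/8$.

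Suppose $\theta_{ab}=1$. The types are independent of $\theta$, and $\epsilon m\to\infty$. By Chebyshev's inequality, with probability $1-o(1)$, row block $a$ and column block $b$ each contain at least $7\epsilon m/8$ members of type $3K+1$. On this event $\|H\|_{ab}\ge7z/8$, so $\|M-B\|_{ab}\ge3z/4$.

Outside an event of probability $o(1)$, uniformly over cells, an error therefore requires $\|\widehat M-M\|_{ab}\ge z/4$. Each value of $\theta_{ab}$ has probability at least $\phi$, so Markov's inequality gives
$$\mathbb P\big(\|\widehat M-M\|_{ab}\ge z/4\ \big|\ \theta_{ab}=\iota\big)\le\frac{16\,\mathbb E\|\widehat M-M\|_{ab}^2}{\phi z^2},\qquad\iota\in\{0,1\}.$$
The sum of errors, averaged over the $K^2$ cells, is thus at most
$$\frac{32\,\mathbb E\|\widehat P-P\|_F^2}{K^2\phi z^2}+o(1).$$
By (5), $K^2\phi z^2=N^2\phi h^2\epsilon^2=\Theta(n^{1+1/200})$, so this tends to zero. ∎
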